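# A Hybrid Norm for Uniform Tensor Recovery from Mixed Frames

Claude

*Autonomous unpublished manuscript*

Low tubal rank describes a tensor in a spectral domain, and low Tucker rank describes it in the original domain. Hybrid norms treat the two as complementary, but their known guarantees do not say what each structure contributes. We answer this question for sensors that return linear combinations of the $n$ frontal slices. For $1\le s\le n$ and $0<\varepsilon\le1/2$, we construct a sparse mixing matrix that records at most
$$s\cdot\exp\!\big(O(\log^4(\varepsilon^{-1}\log(en/s)))\big)$$
such combinations. One matrix serves all tensors and all frame sizes. From noiseless data, tubal nuclear norm minimization has error at most $\varepsilon$ times the tubal nuclear norm of the truth, where error is measured in an infimal convolution of tubal and Tucker nuclear norms. Consequently, every tensor of average spectral rank $r$ is approximately recovered modulo two tensors, of mode-1 and mode-2 rank at most $\lceil nr/s\rceil$. If the column projectors and the row projectors of its spectral slices each sum to at most $sI$, the tensor itself is recovered with relative error $\varepsilon$. For large frames and $s\ge2$, we prove that exact recovery of this class from at most $n/2$ combinations is impossible, and that error $\varepsilon$ requires $\Omega(\min\{n,s/\varepsilon^2\})$ of them. The construction rests on a new hashing theorem for matrix-valued distributions.

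**Keywords:** tensor recovery, tubal nuclear norm, Tucker rank, restricted isometry, lossless expanders, quantum-proof extractors

## 1 INTRODUCTION

Videos and spectral images are stacks of frames, and many sensors compress them only along the stack. A multispectral camera applies the same filters at every pixel, and a coded shutter applies the same temporal code. Each observation is then a *mixed frame*: a linear combination of the frontal slices with scalar coefficients. This paper asks how many mixed frames determine a low-rank tensor, and in what sense.

Two notions of rank are relevant. The tubal rank measures the slices after a transform along the tubes [2, 3], whereas the Tucker rank measures the unfoldings. Luo, Wang, Zhou and Zhao [1] argued that these notions complement each other and proposed the sum of the corresponding nuclear norms. They also observed, following [4, 5], that the sum cannot essentially lower the sample complexity. This leaves open what the complementarity means for recovery. Mixed frames give it a precise meaning. Spectral low-rankness makes a tensor recoverable except for a part of low Tucker rank in mode 1 or 2. That part cannot be recovered in general, and a hybrid norm separates the two.

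Existing guarantees do not cover this setting. Low-tubal-rank tensors can be recovered from dense random measurements [6, 7] and from sketches in the first two modes [8]. Modewise restricted isometries are known for low Tucker rank [9]. For $1\times1$ frames our problem is compressed sensing, where lossless expanders [11, 12] give restricted isometries in $\ell_1$ [10]. The counting arguments behind these scalar results do not extend to arbitrarily large frames, because a support becomes a family of noncommuting projectors. The elementary incoherence argument does extend, but it needs order $s^2$ frames, where $s$ is the analogue of sparsity. We know of no earlier uniform, size-independent guarantee below this quadratic bound.

Our contributions are as follows.

- We prove that $s\,(n/s)^{o(1)}$ designed mixed frames control a hybrid tubal and Tucker norm of every tensor, up to any fixed fraction of its tubal nuclear norm (Theorem 2). At fixed accuracy, the overhead depends only on $n/s$.
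- We derive uniform error bounds for a convex estimator. One holds for every tensor modulo a Tucker part. Another recovers the tensor itself when its spectral slices do not concentrate on common directions (Theorem 1).
- We show that the linear dependence on $s$ is necessary and that, unlike in the scalar case, the error cannot be zero (Theorem 3).
- We construct an invertible transform for which original-domain and spectral-domain components can be approximately separated up to $s$ proportional to $n$. The Fourier transform can fail at $s=\sqrt n$ (Corollary 1).

The proof identifies the matrix analogue of lossless expansion with data compression under quantum side information [13]. Classical pseudorandom objects need not survive such side information [14], but Trevisan's extractor does [15]. We use it through the duality between extraction and compression due to Renes [16]. Related links between extractors and matrix inequalities appear in [17, 18]. Combining a spectral expander with a small inner object, and condensing repeatedly, are classical ideas [11, 12]. The new steps are an entropy inequality that makes them work for noncommuting matrices, and the passage from compression to a two-sided nuclear norm inequality.

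Section 2 fixes notation. Section 3 introduces the norm and the estimator. Section 4 gives the guarantees, and Section 5 constructs the mixing matrix.

## 2 NOTATIONS AND PRELIMINARIES

**Notations.** Tensors lie in $\mathbb C^{d_1\times d_2\times n}$ and are written in calligraphic letters. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $|A|=(A^*A)^{1/2}$. Projectors are orthogonal, and logarithms are natural unless marked. The letter $C$ denotes absolute constants that may change between lines. For $u\ge1$ and $0<\varepsilon\le1/2$, put
$$E(u,\varepsilon):=\exp\!\Big(C\log^4\frac{\log(eu)}{\varepsilon}\Big).$$
For fixed $\varepsilon$, this is $u^{o(1)}$ as $u\to\infty$.

### 2.1 Low-Rankness in the Spectral Domain

Fix a unitary $n\times n$ matrix $U$, such as the normalized discrete Fourier transform (DFT). Applying $U$ to every tube of $\mathcal X$ gives $\mathcal X\times_3U$. Its frontal slices $X_1,\dots,X_n$ are the *spectral slices* of $\mathcal X$.

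**Definition 1.** The tubal rank of $\mathcal X$ is $\max_i\operatorname{rank}X_i$, and its average rank is $\frac1n\sum_i\operatorname{rank}X_i$. Its tubal nuclear norm (TNN) is
$$\|\mathcal X\|_{\rm tnn}:=\sum_i\|X_i\|_*.$$

For the DFT, this is $\sqrt n$ times the norm used in [1]. We use the same symbol for the sum of the nuclear norms of any finite list of matrices.

### 2.2 Low-Rankness in the Original Domain

The Tucker rank lists the ranks of the unfoldings $\mathcal X_{(1)},\mathcal X_{(2)},\mathcal X_{(3)}$. Their singular values are unchanged by $U$. A small mode-1 or mode-2 rank means that all slices share a few column or row directions. The following quantity measures such sharing.

**Definition 2 (load).** Two families of projectors $(P_i),(Q_i)$ are *$s$-admissible* if $\sum_iP_i\preceq sI$ and $\sum_iQ_i\preceq sI$. The *load* of $\mathcal X$ is the least $s$ for which the projectors onto the ranges of $X_i$ and $X_i^*$ are $s$-admissible.

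For $1\times1$ frames, the load is the number of nonzero spectral coefficients. The tensor with $X_i=e_ie_i^\top$ has load 1 and Tucker rank $(n,n,n)$. The tensor with $X_i=e_1e_1^\top$ has load $n$ and Tucker rank $(1,1,1)$. Both have tubal rank one.

## 3 A HYBRID NORM FOR RECOVERY FROM MIXED FRAMES

### 3.1 The Hybrid Norm

We combine tubal and Tucker nuclear norms by infimal convolution, as in the latent norms of [19]. Three-term norms of this form also occur in noncommutative Rosenthal inequalities [20].

**Definition 3.** For $s\ge1$,
$$\|\mathcal X\|_{[s]}:=\min_{\mathcal X=\mathcal S+\mathcal A+\mathcal B}\ \|\mathcal S\|_{\rm tnn}+\sqrt s\,\|\mathcal A_{(1)}\|_*+\sqrt s\,\|\mathcal B_{(2)}\|_* .$$

This norm plays the role of the sum of the $s$ largest magnitudes of a vector. To make this precise, let $N_s(\mathcal X)$ be the supremum of $\sum_i\|P_iX_iQ_i\|_*$ over $s$-admissible families.

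**Lemma 1.** For $0<\tau\le1$,
$$N_s(\mathcal X)\le\|\mathcal X\|_{[s]}\le N_{s/\tau^2}(\mathcal X)+\tau\|\mathcal X\|_{\rm tnn}.$$
In particular, $\|\mathcal X\|_{[s]}=\|\mathcal X\|_{\rm tnn}$ whenever $\mathcal X$ has load at most $s$.

*Proof of Lemma 1.* The dual of an infimal convolution of norms is the maximum of the dual norms. Hence $\|\mathcal X\|_{[s]}$ is the maximum of $\operatorname{Re}\sum_i\operatorname{tr}Z_i^*X_i$ subject to
$$\|Z_i\|\le1,\qquad\sum_iZ_iZ_i^*\preceq sI,\qquad\sum_iZ_i^*Z_i\preceq sI.$$
For the first inequality, take $Z_i$ to be the partial isometry in the polar decomposition of $P_iX_iQ_i$.

For the second, let $P_i,Q_i$ project onto the left and right singular vectors of an optimal $Z_i$ with singular value above $\tau$. These families are $s/\tau^2$-admissible, and $\|Z_i-P_iZ_iQ_i\|\le\tau$. The last claim follows from the first inequality and $\|\mathcal X\|_{[s]}\le\|\mathcal X\|_{\rm tnn}$. ∎

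### 3.2 The Observation Model and the Estimator

For an $R\times n$ matrix $H$, let $H\mathcal X$ be the list of matrices $\sum_iH_{ai}X_i$, $a\le R$. These are combinations of the original frames with coefficient matrix $HU$. For real data and the DFT, they amount to at most $2R$ real frames. We observe
$$\mathcal Y=H\mathcal X^\star+\mathcal N,\qquad\|\mathcal N\|_{\rm tnn}\le\nu,$$
where the noise is arbitrary. The estimator is
$$\hat{\mathcal X}\in\operatorname{argmin}\big\{\|\mathcal X\|_{\rm tnn}:\ \|H\mathcal X-\mathcal Y\|_{\rm tnn}\le\nu\big\}.\tag{1}$$

## 4 RECOVERY GUARANTEE

We first bound the error under a condition on $H$. We then bound, from above and below, the number of frames needed.

### 4.1 A Deterministic Bound on the Error

**Assumption 1.** $H$ is *$(s,\varepsilon)$-faithful*: for all $d_1,d_2$ and all $\mathcal D\in\mathbb C^{d_1\times d_2\times n}$,
$$\|\mathcal D\|_{[s]}\le\|H\mathcal D\|_{\rm tnn}+\varepsilon\|\mathcal D\|_{\rm tnn}.\tag{2}$$

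**Theorem 1.** Suppose Assumption 1 holds. Normalize $\|\mathcal X^\star\|_{\rm tnn}=1$ and put $\Delta=\hat{\mathcal X}-\mathcal X^\star$. Then:

(I) $\|\Delta\|_{[s]}\le2\varepsilon+2\nu$.

(II) For each integer $k\ge1$, there is a decomposition $\Delta=\mathcal A+\mathcal B+\mathcal E_1+\mathcal E_2$ with
$$\operatorname{rank}\mathcal A_{(1)}\le k,\qquad\operatorname{rank}\mathcal B_{(2)}\le k,\qquad\|\mathcal E_1\|_{\rm tnn}+\sqrt{sk}\,\|\mathcal E_2\|_F\le2\varepsilon+2\nu .$$

(III) If $\|\mathcal X^\star-\mathcal S\|_{\rm tnn}\le\sigma$ for some $\mathcal S$ of load at most $s$, then
$$\|\Delta\|_{\rm tnn}\le9\varepsilon+5\sqrt{\sigma+\nu}.$$

*Proof of Theorem 1.* The truth is feasible in (1). Thus $\|\hat{\mathcal X}\|_{\rm tnn}\le1$, $\|\Delta\|_{\rm tnn}\le2$ and $\|H\Delta\|_{\rm tnn}\le2\nu$. Part (I) follows from (2).

*Part (II).* Take an optimal decomposition of $\Delta$ in Definition 3 and call its first term $\mathcal E_1$. Truncate the respective unfoldings of the other two terms to rank $k$, and let $\mathcal E_2$ be the sum of the discarded tails. The tail of a matrix $W$ beyond rank $k$ has Frobenius norm at most $\|W\|_*/\sqrt k$. Now apply (I).

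*Part (III).* We first note that for any matrix $X$ and projectors $P,Q$,
$$\|X-PXQ\|_*\le2\sqrt{\|X\|_*\big(\|X\|_*-\|PXQ\|_*\big)}.\tag{3}$$
Indeed, write $X=ab$ with $\|a\|_F^2=\|b\|_F^2=\|X\|_*$. Since $2\|PXQ\|_*\le\|Pa\|_F^2+\|bQ\|_F^2$, we have
$$\|(I-P)a\|_F^2+\|b(I-Q)\|_F^2\le2\big(\|X\|_*-\|PXQ\|_*\big).$$
Then (3) follows from $X-PXQ=(I-P)ab+Pab(I-Q)$.

Let $P_i,Q_i$ be the projectors of $\mathcal S$, and let $\Pi$ act on slices by $X_i\mapsto P_iX_iQ_i$. Put $z=\|\Delta\|_{\rm tnn}$ and $w=2\sigma+2\nu+\varepsilon z$. We have $\|\mathcal X^\star-\Pi\mathcal X^\star\|_{\rm tnn}\le2\sigma$. Lemma 1 and (2) give $\|\Pi\Delta\|_{\rm tnn}\le2\nu+\varepsilon z$. Hence
$$\|\Pi\hat{\mathcal X}-\mathcal X^\star\|_{\rm tnn}\le w,\qquad\|\Pi\hat{\mathcal X}\|_{\rm tnn}\ge1-w.$$
Summing (3) and using the Cauchy–Schwarz inequality gives $\|\hat{\mathcal X}-\Pi\hat{\mathcal X}\|_{\rm tnn}\le2\sqrt w$. Therefore $z\le\min\{2,\,2\sqrt w+w\}\le3\sqrt w$. Solving $z^2\le9\varepsilon z+18(\sigma+\nu)$ finishes the proof. ∎

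### 4.2 The Number of Frames

The following is our main result. It is proved in Section 5.

**Theorem 2.** For all $1\le s\le n$ and $0<\varepsilon\le1/2$, there is an $(s,\varepsilon)$-faithful real matrix $H$ with
$$R\le s\,E(n/s,\varepsilon)$$
rows. Every column has the same number $q\le E(n/s,\varepsilon)$ of nonzero entries, each equal to $\pm1/q$. In particular, every tensor $\mathcal D$ of load at most $s$, of any frame size, satisfies
$$(1-\varepsilon)\|\mathcal D\|_{\rm tnn}\le\|H\mathcal D\|_{\rm tnn}\le\|\mathcal D\|_{\rm tnn}.$$

To interpret the two theorems, take $\nu=0$ and a tensor of average rank $r$.

*Without a load assumption,* take $k=\lceil nr/s\rceil$ in (II). Since $\|\mathcal X^\star\|_{\rm tnn}\le\sqrt{nr}\,\|\mathcal X^\star\|_F$, the error consists of two Tucker terms of rank at most $k$, a term of relative TNN at most $2\varepsilon$, and a term of relative Frobenius norm at most $2\varepsilon$.

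The Tucker terms cannot be dropped. Any $H$ with $R<n$ annihilates a nonzero vector $c$ with at most $R+1$ nonzero entries. Let $X_i=c_iI_{k'}$, where $k'=\lfloor nr/(R+1)\rfloor$. This tensor has average rank at most $r$ and produces zero data. One of its slices has rank $k'$, so writing it as $\mathcal A+\mathcal B$ requires $\operatorname{rank}\mathcal A_{(1)}+\operatorname{rank}\mathcal B_{(2)}\ge k'$.

*With a load assumption,* consider $d\times d$ frames. Taking traces shows that the load is at least $nr/d$. If it is at most $\mu nr/d\le n$, then (III) gives relative error $9\varepsilon$ from
$$Rd^2\le\mu\,rdn\cdot E\big(d/(\mu r),\varepsilon\big)$$
scalar measurements, each involving a single tube. For comparison, tensors of tubal rank $r$ have $r(2d-r)n$ degrees of freedom. Moreover, for any fixed $\alpha,\varepsilon>0$, at most $\alpha n$ frames suffice for all tensors of load up to $c(\alpha,\varepsilon)n$, where $c(\alpha,\varepsilon)>0$.

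### 4.3 A Lower Bound

**Theorem 3.** Let $s\ge2$, $1\le R\le n/2$ and $d_1,d_2\ge2R+1$. For every $H\in\mathbb C^{R\times n}$ and every estimator based on $H\mathcal X$, some nonzero $\mathcal X$ of tubal rank one and load at most $s$ satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_{\rm tnn}\ge\sqrt{\frac{s-1}{2R+s-1}}\ \|\mathcal X\|_{\rm tnn}.$$

*Proof of Theorem 3.* Use only the first $2R$ slices. The kernel $K$ of the corresponding columns of $H$ has dimension at least $R$.

For every positive definite $2R\times2R$ matrix $Y$, some unit vector $x\in K$ satisfies $x^*(2\operatorname{diag}Y-Y)x\ge0$. Otherwise $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ would have $R$ eigenvalues above 2, although its trace is $2R$. By compactness, the same holds for $Y\succeq0$.

Apply the minimax theorem to
$$\operatorname{tr}\Gamma(2\operatorname{diag}Y-Y)=\operatorname{tr}Y(2\operatorname{diag}\Gamma-\Gamma)$$
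over positive semidefinite $Y,\Gamma$ of trace one, with the range of $\Gamma$ in $K$. It gives such a $\Gamma$ with $\Gamma\preceq2\operatorname{diag}\Gamma$.

Write $\Gamma=BB^*$ with $B$ square, and let $b_i^\top$ be the rows of $B$. Then $\sum_iH_{ai}b_i=0$ for all $a$. The normalized nonzero $b_i$ have a Gram matrix of norm at most 2, so the projectors onto them sum to at most $2I$.

Take orthonormal $e_0,\dots,e_{2R}$, put $t^2=(s-1)/(2R)$, and define
$$X_i^\pm=b_i(e_i\pm te_0)^\top.$$
For either sign, the Gram matrix of the vectors $e_i\pm te_0$ has norm $1+2Rt^2=s$. So both tensors have load at most $s$. They produce the same data, and
$$\|\mathcal X^+-\mathcal X^-\|_{\rm tnn}=\frac{2t}{\sqrt{1+t^2}}\,\|\mathcal X^\pm\|_{\rm tnn}.$$
The estimator misses one of them by at least half this distance. ∎

Thus uniform relative error $\varepsilon\le1/2$ requires $R>n/2$ or $R\ge3s/(16\varepsilon^2)$.

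### 4.4 Separating Two Domains

In this subsection $U=I$, so that load and TNN refer to the frontal slices.

**Corollary 1.** For each $0<\varepsilon\le1/2$ there is $c>0$ such that, for every $n$, some invertible real $n\times n$ matrix $M$ has the following property for all frame sizes. Put
$$\|(\mathcal A,\mathcal B)\|_M:=\|\mathcal A\|_{\rm tnn}+\|\mathcal B\times_3M\|_{\rm tnn}.$$
Suppose $\mathcal A$ and $\mathcal B\times_3M$ have load at most $cn$. Then every minimizer $(\hat{\mathcal A},\hat{\mathcal B})$ of $\|\cdot\|_M$ among pairs with sum $\mathcal A+\mathcal B$ satisfies
$$\|(\hat{\mathcal A}-\mathcal A,\hat{\mathcal B}-\mathcal B)\|_M\le18\varepsilon\,\|(\mathcal A,\mathcal B)\|_M.$$

*Proof of Corollary 1.* Choose $c\le1/2$ with $2cE(1/c,\varepsilon)\le1$. If $cn<1$, both tensors vanish. Otherwise apply Theorem 2 with length $2n$ and $s=2cn$, and add zero rows to reach $n$ rows.

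Perturb each column by at most $\varepsilon$ in $\ell_1$ so that both square halves of $H=[H_1,H_2]$ are invertible. Inequality (2) then holds with $2\varepsilon$. Put $M=H_2^{-1}H_1$. The stack of $\mathcal A$ and $\mathcal B\times_3M$ has load at most $s$, and its image under $H$ is $H_1(\mathcal A+\mathcal B)$. The minimization is therefore (1) with $\nu=0$, and Theorem 1(III) applies. ∎

The DFT does not have this property. For $n=m^2$, let frontal slice $a+mb$ be $e_ae_b^\top$, where $0\le a,b<m$. Its $k$th Fourier slice is proportional to $(\omega^{ka})_a(\omega^{kmb})_b^\top$, with $\omega=e^{-2\pi\mathrm i/n}$. This tensor has load $\sqrt n$ in both domains, so it can be assigned to either component.

## 5 CONSTRUCTION OF THE MIXING MATRIX

The rows of $H$ will sum slices over the fibers of a few hash functions. We need hash functions under which the slices in one fiber can be told apart by their singular subspaces. We use the Powers–Størmer, quantum Pinsker, Holevo and Fano inequalities [21, 22], and the operator monotonicity and concavity of the logarithm [23].

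### 5.1 Hashing Matrix-Valued Distributions

An *ensemble* is a finite family of positive semidefinite matrices $\rho_i$ of a common size with $\sum_i\operatorname{tr}\rho_i=1$. Write
$$\bar\rho=\sum_i\rho_i,\qquad F(A,B)=\|A^{1/2}B^{1/2}\|_*,\qquad\eta(A)=-\operatorname{tr}A\log A.$$
The ensemble is *$s$-listable* if $\sum_iF(\rho_i,\bar\rho)\le\sqrt s$.

A map $f$ on the index set produces the image ensemble $(f\rho)_y=\sum_{f(i)=y}\rho_i$. A *decoder* for $f$ is a family $M_i\succeq0$ whose sum over each fiber is at most $I$. Define
$$\operatorname{err}(f)=\min_{\text{decoders}}\sum_i\operatorname{tr}\rho_i(I-M_i),\qquad\operatorname{loss}(f)=\sum_i\eta(\rho_i)-\sum_y\eta\big((f\rho)_y\big).$$

We will use three elementary facts.

- Loss is additive under composition of maps.
- Images of $s$-listable ensembles are $s$-listable. Indeed, $\bar\rho$ is unchanged, and $F((f\rho)_y,\bar\rho)$ is the nuclear norm of the block row $[\bar\rho^{1/2}\rho_i^{1/2}]_{f(i)=y}$, to which the triangle inequality applies.
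- Splitting fibers does not increase the error. On $[n]$, splitting them into pieces of size at most $\lceil n/s\rceil$ adds at most $s$ values to the range.

Let $\Gamma_f$ be the block matrix whose $(i,j)$ block is $\rho_i^{1/2}\rho_j^{1/2}$ if $f(i)=f(j)$, and zero otherwise. Let $\Gamma_0=\bigoplus_i\rho_i$. The next lemma collects standard facts about the square-root measurement.

**Lemma 2.** We have
$$\operatorname{err}(f)\le\|\Gamma_f-\Gamma_0\|_*\le\sqrt{2\operatorname{loss}(f)}.$$
If all fibers have size at most $b$, then $\operatorname{loss}(f)\le(2+\log b)\sqrt{\operatorname{err}(f)}$.

*Proof of Lemma 2.* For a fiber $y$, take the polar decomposition $W_y=V_y|W_y|$ of the block row $W_y=[\rho_i^{1/2}]_{f(i)=y}$. Write $V_y=[V_i]$. Then $M_i=V_iV_i^*$ is a decoder.

Since $\Gamma_f=\bigoplus_yW_y^*W_y$, the $i$th diagonal block of $\Gamma_f^{1/2}$ is $V_i^*\rho_i^{1/2}$. Using $\|A\|_F^2\ge2\operatorname{Re}\operatorname{tr}A^*B-\|B\|_F^2$, we obtain
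$$\sum_i\operatorname{tr}\rho_iM_i=\sum_i\|V_i^*\rho_i^{1/2}\|_F^2\ge2\operatorname{tr}\Gamma_f^{1/2}\Gamma_0^{1/2}-1.$$
Thus $\operatorname{err}(f)\le\|\Gamma_f^{1/2}-\Gamma_0^{1/2}\|_F^2\le\|\Gamma_f-\Gamma_0\|_*$ by the Powers–Størmer inequality.

The matrices $W_y^*W_y$ and $(f\rho)_y$ have the same nonzero eigenvalues, and $\Gamma_0$ is the block diagonal part of $\Gamma_f$. Hence $\operatorname{loss}(f)=\operatorname{tr}\Gamma_f(\log\Gamma_f-\log\Gamma_0)$, and Pinsker's inequality applies.

Finally, $\operatorname{loss}(f)$ is the conditional entropy of the index given its hash value and the quantum system. Complete an optimal decoder to a measurement on each fiber. The Holevo and Fano inequalities give
$$\operatorname{loss}(f)\le h(\operatorname{err}(f))+\operatorname{err}(f)\log b,$$
where the binary entropy satisfies $h(x)\le2\sqrt x$. ∎

### 5.2 An Entropy Inequality

For positive semidefinite $A,B,T$, define
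$$J(A;B\mid T)=\eta(A+T)+\eta(B+T)-\eta(A+B+T)-\eta(T),$$
and put $J(A;B)=J(A;B\mid0)$. This quantity is symmetric in $A,B$ and homogeneous of degree one. It satisfies the chain rule
$$J(A;B+B'\mid T)=J(A;B\mid T)+J(A;B'\mid T+B).\tag{4}$$
The next lemma bounds $J$ by an inner product, to which a spectral gap can be applied. For $t>0$, write
$$L_t(A)=\log\big(I+(tI+T)^{-1/2}A(tI+T)^{-1/2}\big).$$

**Lemma 3.** With $a=\operatorname{tr}A$ and $b=\operatorname{tr}B$,
$$0\le J(A;B\mid T)\le\int_0^\infty\operatorname{tr}\big[L_t(A)L_t(B)\big]\,dt,\qquad\int_0^\infty\|L_t(A)\|_F^2\,dt\le4a,\tag{5}$$
$$J(A;B)\le4F(A,B),\qquad J(A;B)\le a+a\log(1+b/a).\tag{6}$$
The last expression is read as zero when $a=0$.

*Proof of Lemma 3.* As $\lambda\to\infty$, the integral $\int_0^\lambda\log(t+x)\,dt$ equals $-x\log x$ plus an affine function of $x$ plus $o(1)$. Affine terms cancel in $J$. Let $X,Y$ be the conjugates of $A,B$ by $(tI+T)^{-1/2}$. Then
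$$J(A;B\mid T)=\int_0^\infty\big[\log\det(I+X)+\log\det(I+Y)-\log\det(I+X+Y)\big]dt.$$
With $G=I+\alpha X+\beta Y$, the integrand equals
$$\int_0^1\!\!\int_0^1\operatorname{tr}(G^{-1}XG^{-1}Y)\,d\alpha\,d\beta\ge0.$$

Put $\Phi=\alpha X(I+\alpha X)^{-1}$, $\Psi=\beta Y(I+\beta Y)^{-1}$ and $Z=\Psi^{1/2}\Phi^{1/2}$. The factorization $G=(I+\alpha X)(I-\Phi\Psi)(I+\beta Y)$ gives
$$(\beta Y)^{1/2}G^{-1}(\alpha X)^{1/2}=\big[(I-\Psi)^{1/2}(I-ZZ^*)^{-1/2}\big]\,Z\,\big[(I-Z^*Z)^{-1/2}(I-\Phi)^{1/2}\big].$$
Both brackets are contractions, because $ZZ^*\preceq\Psi$ and $Z^*Z\preceq\Phi$. Taking squared Frobenius norms yields
$$\alpha\beta\operatorname{tr}(G^{-1}XG^{-1}Y)\le\operatorname{tr}\Phi\Psi.$$
Since $\int_0^1\Phi\,d\alpha/\alpha=\log(I+X)$, and likewise for $\Psi$, the first part of (5) follows.

The ordered eigenvalues of $X$ are at most those of $A/t$, and
$$\int_0^\infty\log^2(1+x/t)\,dt=\pi^2x/3\le4x.$$
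This proves the second part of (5).

For $T=0$, expand $A$ and $B$ in their eigenbases and apply the Cauchy–Schwarz inequality to each scalar integral. This gives $J(A;B)\le4\operatorname{tr}A^{1/2}B^{1/2}\le4F(A,B)$. Finally, concavity of the von Neumann entropy gives $J(A;B)\le a\log(1+b/a)+b\log(1+a/b)$, and the last term is at most $a$. ∎

### 5.3 Hashing a Short Index Set

We use the following form of the theorem of De, Portmann, Vidick and Renner [15, Theorem 4.6 and Section 5.1].

**Fact 1.** Let $0<\gamma\le1/2$ and $k\le\ell$, and let $m$ be an integer with $1\le m\le k-C\log(2\ell/\gamma)$. There is a family of at most $\exp(C\log^3(2\ell/\gamma))$ linear maps $\mathrm{Ex}_\theta:\mathbb F_2^\ell\to\mathbb F_2^m$ with the following property. If an ensemble $(\sigma_\xi)_{\xi\in\mathbb F_2^\ell}$ satisfies $\sigma_\xi\preceq2^{-k}\Omega$ for all $\xi$ and some $\Omega\succeq0$ of trace one, then
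$$\mathbb E_\theta\,\chi_\theta\le\gamma,\qquad\text{where}\quad\chi_\theta:=\sum_{z\in\mathbb F_2^m}\Big\|\sum_{\mathrm{Ex}_\theta\xi=z}\sigma_\xi-2^{-m}\bar\sigma\Big\|_*.$$

The maps are linear because, with a binary linear code in the construction, each output bit is a codeword coordinate selected by $\theta$. All averages over families below are uniform.

**Lemma 4.** Let $\ell\ge1$, $s'\ge1$ and $0<\gamma\le1/2$. There is a family of at most $\exp(C\log^3(2\ell/\gamma))$ maps $f_\theta$ on $\mathbb F_2^\ell$, each with at most $s'(2\ell/\gamma)^C$ values, such that every ensemble on $\mathbb F_2^\ell$ satisfies
$$\mathbb E_\theta\operatorname{err}(f_\theta)\le\gamma+5\Big(\sum_iJ(\rho_i;\bar\rho/s')\Big)^{1/2}.$$

*Proof of Lemma 4.* Restrict to the range of $\bar\rho$. Put $B=\bar\rho/s'$ and
$$K_i=\log_2(B+2\rho_i)-\log_2(B+\rho_i).$$
Operator monotonicity gives $0\preceq K_i\preceq I$. By operator concavity, $K_i$ is at most the derivative of $\log_2$ at $B$ in direction $\rho_i$. Since $\sum_i\rho_i=s'B$, we get $\sum_iK_i\preceq2s'I$.

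Also $I-K_i=\log_2(\rho_i+B)-\log_2(\rho_i+B/2)$. Using monotonicity twice more,
$$(\log2)\operatorname{tr}\rho_i(I-K_i)\le\operatorname{tr}\rho_i\log(\rho_i+B)+\eta(\rho_i)\le J(\rho_i;B).$$
Put $\zeta=\sum_i\operatorname{tr}\rho_i(I-K_i)$. Since $4/\sqrt{\log2}<5$, it suffices to prove the bound $\gamma+4\sqrt\zeta$. We may assume $\zeta\le1/2$.

Let $\tilde\Gamma$ have $(i,j)$ block $\rho_i^{1/2}K_i^{1/2}K_j^{1/2}\rho_j^{1/2}$. Let $\tilde\Gamma_f$ keep the blocks with $f(i)=f(j)$, and let $\tilde\Gamma_0$ keep those with $i=j$. Since $\sum_i\|(I-K_i^{1/2})\rho_i^{1/2}\|_F^2\le\zeta$,
$$\|\tilde\Gamma_f-\Gamma_f\|_*\le2\sqrt\zeta,\qquad\|\tilde\Gamma_0-\Gamma_0\|_*\le2\sqrt\zeta.\tag{7}$$
Moreover $\operatorname{tr}\tilde\Gamma=1-\zeta$, and the bound on $\sum_iK_i$ gives $\tilde\Gamma\preceq2s'\Gamma_0$.

We now pass to the Fourier dual, following [16]. Let $S_\xi$ multiply block $i$ by $(-1)^{\xi\cdot i}$. The ensemble
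$$\sigma_\xi=\frac{2^{-\ell}}{1-\zeta}\,S_\xi\tilde\Gamma S_\xi$$
satisfies $\sigma_\xi\preceq2^{-k}\Gamma_0$ with $k=\ell-\log_2(4s')$. Put $m=\lfloor k-C\log(2\ell/\gamma)\rfloor$. If $m\le0$, the identity map proves the lemma. Otherwise apply Fact 1.

If $\mathrm{Ex}_\theta$ is onto, let $f_\theta(i)$ be the coset of $i$ modulo $(\ker\mathrm{Ex}_\theta)^\perp$. There are $2^{\ell-m}\le s'(2\ell/\gamma)^C$ cosets. For any $\xi_z$ mapped to $z$, orthogonality of characters gives
$$\sum_{\mathrm{Ex}_\theta\xi=z}\sigma_\xi-2^{-m}\bar\sigma=\frac{2^{-m}}{1-\zeta}\,S_{\xi_z}(\tilde\Gamma_{f_\theta}-\tilde\Gamma_0)S_{\xi_z}.$$
Hence $\|\tilde\Gamma_{f_\theta}-\tilde\Gamma_0\|_*\le\chi_\theta$. Lemma 2 and (7) give $\operatorname{err}(f_\theta)\le\chi_\theta+4\sqrt\zeta$.

If $\mathrm{Ex}_\theta$ is not onto, it misses at least half of the outputs, so $\chi_\theta\ge1$. A constant map $f_\theta$ then satisfies the same inequality. Averaging over $\theta$ completes the proof. ∎

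### 5.4 Hashing a Long Index Set

The overhead in Lemma 4 grows with the index set. To remove this dependence, we cut the index set into short blocks using walks on an expander.

**Lemma 5.** There is an absolute constant $C_1$ with the following property. Let $s\ge1$, $0<\gamma\le1/2$ and $u=n/s\ge(2/\gamma)^{C_1}$. There is a family of at most $\exp(C\log^3(\gamma^{-1}\log u))$ maps $f_\theta:[n]\to[\lfloor su^{0.9}\rfloor]$, with fibers of size at most $2u$, such that every $s$-listable ensemble satisfies
$$\mathbb E_\theta\operatorname{err}(f_\theta)\le6\sqrt\gamma.$$

*Proof of Lemma 5.* Put
$$\kappa=u^{1/8},\qquad\Lambda=u^{1/2},\qquad p=\lceil4\gamma^{-1}\log u\rceil.$$
For large $C_1$, we have $p\le u^{1/8}$.

On every square number of vertices, the Margulis graph is an 8-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [24, Theorem 8.2]. A suitable power has degree $g$, with $u\le g\le u^C$, and normalized nontrivial eigenvalues of absolute value at most $1/u$. Put $K=g^{p-1}$ and $\ell=\lceil\log_2K\rceil\le C\gamma^{-1}\log^2u$.

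*Step 1: the blocks.* Suppose first that $n>K$. Use the graph on $V=\lceil\sqrt{n/K}\rceil^2$ vertices. Counted with multiplicity, it has $N=VK\in[n,4n]$ walks $w=(v_1,\dots,v_p)$. Identify $[n]$ with a subset of the walks, and set $\rho_w=0$ on the others.

For each $j\le p$, the value of $v_j$ partitions the walks into $V$ blocks of size $K$. Let $\rho_{j,v}$ be the sum of $\rho_w$ over the block $v_j=v$, and put $s'=K/\kappa\ge1$. We claim that
$$\frac1p\sum_{j=1}^p\sum_wJ\big(\rho_w;\rho_{j,v_j}/s'\big)\le\gamma.\tag{8}$$

*Step 2: proof of (8).* For a uniformly random walk, define
$$A=N\rho_w,\qquad B_j=N\rho_{j,v_j}/s',\qquad B_{<j}=\sum_{i<j}B_i,\qquad T=\Lambda\bar\rho.$$
Then $\mathbb EA=\bar\rho$ and $\mathbb EB_j=\kappa\bar\rho$. By homogeneity, the left side of (8) is $p^{-1}\sum_j\mathbb EJ(A;B_j)$.

Nonnegativity and the chain rule (4) give
$$J(A;B_j)\le J(A;T+B_j)=J(A;T)+J(A;B_j\mid T),$$
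$$J(A;B_j\mid T)\le J(A+B_{<j};B_j\mid T)=J(B_{<j};B_j\mid T)+J(A;B_j\mid T+B_{<j}).$$
We bound the three resulting terms.

First, (6) and listability give
$$\mathbb EJ(A;T)\le4\sqrt{\Lambda s/N}\le4u^{-1/4}.$$

Second, by (4), the terms $J(A;B_j\mid T+B_{<j})$ sum to at most $J(A;T+B_{<p+1})$. The function $a\log(1+b/a)$ is jointly concave. So (6) bounds the expectation of this sum by
$$1+\log(1+\Lambda+p\kappa)\le2\log u.$$

Third, given $v_{j-1}$, the vertex $v_j$ is independent of the earlier vertices. The eigenvalue bound therefore gives
$$\mathbb E\operatorname{tr}\big[L_t(B_{<j})L_t(B_j)\big]\le\operatorname{tr}\big[\mathbb EL_t(B_{<j})\,\mathbb EL_t(B_j)\big]+\frac1u\Big(\mathbb E\|L_t(B_{<j})\|_F^2\ \mathbb E\|L_t(B_j)\|_F^2\Big)^{1/2}.$$
Since $\log(I+X)\preceq X$, we have
$$0\preceq\mathbb EL_t(B_j)\preceq\kappa\bar\rho\,(tI+\Lambda\bar\rho)^{-1}.$$
The same holds for $B_{<j}$ with $p\kappa$ in place of $\kappa$. Integrate over $t$, using $\int_0^\infty x^2(t+\Lambda x)^{-2}dt=x/\Lambda$, the Cauchy–Schwarz inequality and both parts of (5). This gives
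$$\mathbb EJ(B_{<j};B_j\mid T)\le\frac{p\kappa^2}\Lambda+\frac{4p\kappa}u\le u^{-1/8}+4u^{-3/4}.$$

The left side of (8) is thus at most $9u^{-1/8}+2p^{-1}\log u\le\gamma$, as claimed.

*Step 3: hashing within blocks.* Choose $j$ uniformly. In each of its blocks apply Lemma 4 with the same seed, padding the block with zero matrices if necessary. Output the block label together with the hash value.

The error is the average of the errors of the normalized block ensembles, weighted by their traces. By homogeneity of $J$, Jensen's inequality and (8), its mean is at most $\gamma+5\sqrt\gamma$. The number of values is at most
$$Vs'(2\ell/\gamma)^C\le4(n/\kappa)(2\ell/\gamma)^C.$$

If instead $n\le K$, use one block and $s'=n/\kappa$. By (6), $\sum_iJ(\rho_i;\bar\rho/s')\le4\sqrt{\kappa/u}\le\gamma$, so the same two bounds hold.

Finally, split the fibers into pieces of size at most $\lceil u\rceil$. For large $C_1$, the range has at most $4su^{7/8}(2\ell/\gamma)^C+s\le su^{0.9}$ elements. The family has at most $p\exp(C\log^3(2\ell/\gamma))$ members, as required. ∎

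Iterating the lemma gives the hashing theorem.

**Proposition 1.** Let $1\le s\le n$ and $0<\delta\le1/2$. There is a family of at most $E(n/s,\delta)$ maps $f_\theta$ on $[n]$ with the following properties. Each has at most $sE(n/s,\delta)$ values and fibers of size at most $\lceil n/s\rceil$. Every $s$-listable ensemble, of any matrix size, satisfies $\mathbb E_\theta\operatorname{err}(f_\theta)\le\delta$.

*Proof of Proposition 1.* Put $L=\log(en/s)$ and $\gamma=(c\delta/L)^8$ for a small absolute constant $c$. Apply Lemma 5 repeatedly, with independent seeds, until the index set has fewer than $s(2/\gamma)^{C_1}$ elements. Each step multiplies $\log u$ by at most $0.9$, so there are at most $C\log(2L)$ steps. The composed family therefore has at most $\exp(C\log^4(L/\delta))$ members.

Every intermediate ensemble is $s$-listable. By Lemma 2, each step has expected loss at most $CL\gamma^{1/4}$. Losses add, so the total is at most $CL^2\gamma^{1/4}\le\delta^2/2$. Lemma 2 now gives expected error at most $\delta$. Splitting the final fibers completes the proof. ∎

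### 5.5 From Hashing to the Hybrid Norm

*Proof of Theorem 2.* Put $s_1=4s/\varepsilon^2$. If $s_1>n$, take $H=I$. Otherwise, by Lemma 1 with $\tau=\varepsilon/2$, it suffices to obtain
$$N_{s_1}(\mathcal D)\le\|H\mathcal D\|_{\rm tnn}+\tfrac\varepsilon2\|\mathcal D\|_{\rm tnn}.\tag{9}$$

*Step 1: the matrix.* Take $(f_\theta)_{\theta\in\Theta}$ from Proposition 1 with parameters $s_1$ and $\delta=(\varepsilon/16)^4$. By Hoeffding's inequality, for some $b\le C\varepsilon^{-2}\log(en/s)$ there are $\lceil n/s_1\rceil$ vectors in $\{\pm1\}^b$ whose pairwise inner products have absolute value at most $\varepsilon b/4$.

Within each fiber of $f_\theta$, assign distinct vectors $h_{\theta,i}$ from this collection. With $q=|\Theta|b$, define
$$H_{(\theta,y,c),\,i}=\frac{\mathbf 1\{f_\theta(i)=y\}\,h_{\theta,i}(c)}q,\qquad c\in[b].$$
The stated bounds on $q$ and $R$ hold after enlarging $C$.

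*Step 2: two decoders.* Fix $\mathcal D$ and $s_1$-admissible families $(P_i),(Q_i)$. Put $G_i=P_iD_iQ_i$ and $g=\sum_i\|G_i\|_*$, and assume $g>0$. The ensemble $\rho_i=|G_i^*|/g$ satisfies $\rho_i=P_i\rho_iP_i$. Hence
$$\sum_iF(\rho_i,\bar\rho)\le\sum_i\sqrt{\operatorname{tr}\rho_i\cdot\operatorname{tr}P_i\bar\rho}\le\sqrt{s_1}.$$
The ensemble $|G_i|/g$ is $s_1$-listable for the same reason. For each $\theta$, take optimal decoders $(M_i)$ and $(M_i')$ for these two ensembles. Both have mean error at most $\delta$.

*Step 3: replacing projectors by decoders.* Inside the range of $P_i$, let $\tilde P_i$ project onto the eigenvectors of $P_i(I-M_i)P_i$ with eigenvalue at most $\sqrt\delta$. Then
$$\mathbb E_\theta\sum_i\operatorname{tr}\rho_i(P_i-\tilde P_i)\le\sqrt\delta,\qquad\|(I-M_i^{1/2})\tilde P_i\|\le\delta^{1/4}.\tag{10}$$
The second bound uses $(I-M_i^{1/2})^2\preceq I-M_i$. Define $\tilde Q_i$ from $Q_i$ and $M_i'$ in the same way.

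By the polar decomposition,
$$\|(P_i-\tilde P_i)G_i\|_*\le g\sqrt{\operatorname{tr}\rho_i\cdot\operatorname{tr}\rho_i(P_i-\tilde P_i)},$$
and similarly on the right. The first bound in (10) therefore gives
$$\mathbb E_\theta\sum_i\|G_i-\tilde P_iG_i\tilde Q_i\|_*\le2\delta^{1/4}g.$$
Since $\tilde P_iG_i\tilde Q_i=\tilde P_iD_i\tilde Q_i$, the second bound gives
$$\|\tilde P_iG_i\tilde Q_i\|_*\le\|M_i^{1/2}D_iM_i'^{1/2}\|_*+2\delta^{1/4}\|D_i\|_*.$$
As $g\le\|\mathcal D\|_{\rm tnn}$, we conclude that
$$g\le\mathbb E_\theta\sum_i\|M_i^{1/2}D_iM_i'^{1/2}\|_*+\tfrac\varepsilon4\|\mathcal D\|_{\rm tnn}.\tag{11}$$

*Step 4: reading each fiber.* Any $d_1\times d_2$ matrix $W$ satisfies
$$\sum_{f_\theta(i)=y}\|M_i^{1/2}WM_i'^{1/2}\|_*\le\|W\|_*.\tag{12}$$
To see this, factor $W$ into two matrices of squared Frobenius norm $\|W\|_*$. Then use the Cauchy–Schwarz inequality and the definition of a decoder.

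For $i$ in the fiber $y$, the definition of $H$ gives
$$D_i=|\Theta|\sum_ch_{\theta,i}(c)\,(H\mathcal D)_{(\theta,y,c)}-\sum_{j\ne i,\ f_\theta(j)=y}\frac{\langle h_{\theta,i},h_{\theta,j}\rangle}b\,D_j.$$
Multiply by $M_i^{1/2}$ on the left and $M_i'^{1/2}$ on the right, and take nuclear norms. Sum over $i$, applying (12) to each observed frame and each $D_j$. Averaging over $\theta$ yields
$$\mathbb E_\theta\sum_i\|M_i^{1/2}D_iM_i'^{1/2}\|_*\le\|H\mathcal D\|_{\rm tnn}+\tfrac\varepsilon4\|\mathcal D\|_{\rm tnn}.$$
Together with (11), this proves (9), and hence (2).

The restricted isometry follows from Lemma 1 and the fact that every column of $H$ has $\ell_1$ norm one. ∎

## 6 CONCLUSION AND DISCUSSIONS

### 6.1 Conclusion

For recovery from mixed frames, spectral and Tucker low-rankness have different roles. The first permits compression along the tubes, and the second describes what the compression can lose. The hybrid norm expresses both in inequality (2). At fixed accuracy, and uniformly over frame sizes, the number of frames needed for load $s\ge2$ lies between a constant multiple of $s$ and $s\,(n/s)^{o(1)}$.

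### 6.2 Limitations

- *Approximate recovery.* Theorem 3 shows that this is unavoidable for a uniform guarantee from at most $n/2$ large frames. Our dependence on $1/\varepsilon$ is quasipolynomial, whereas the lower bound is quadratic.
- *Designed measurements.* We make no claim for Gaussian mixing matrices or entrywise sampling. The constants are large, and no experiments are reported.
- *The separating transform.* The matrix in Corollary 1 is invertible. We have not shown that it can be chosen orthogonal or well conditioned.

### 6.3 Extensions

For $1\times1$ frames, the overhead at fixed accuracy can be reduced to $O(\log(en/s))$ [10]. We do not know whether this rate is possible for all frame sizes simultaneously. By Section 5.5, any improvement to the size and range of the family in Proposition 1 carries over to tensor recovery.

## REFERENCES

1. Luo Y, Wang A, Zhou G, Zhao Q. A Hybrid Norm for Guaranteed Tensor Recovery. *Front Phys* (2022) 10:885402.
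2. Kilmer ME, Braman K, Hao N, Hoover RC. Third-Order Tensors as Operators on Matrices: A Theoretical and Computational Framework with Applications in Imaging. *SIAM J Matrix Anal Appl* (2013) 34:148–72.
3. Kernfeld E, Kilmer M, Aeron S. Tensor-Tensor Products with Invertible Linear Transforms. *Linear Algebra Appl* (2015) 485:545–70.
4. Oymak S, Jalali A, Fazel M, Eldar YC, Hassibi B. Simultaneously Structured Models with Application to Sparse and Low-Rank Matrices. *IEEE Trans Inf Theory* (2015) 61:2886–908.
5. Mu C, Huang B, Wright J, Goldfarb D. Square Deal: Lower Bounds and Improved Relaxations for Tensor Recovery. In: *ICML* (2014).
6. Lu C, Feng J, Lin Z, Yan S. Exact Low Tubal Rank Tensor Recovery from Gaussian Measurements. In: *IJCAI* (2018).
7. Zhang F, Wang W, Hou J, Wang J, Huang J. Tensor Restricted Isometry Property Analysis for a Large Class of Random Measurement Ensembles. arXiv:1906.01198.
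8. Ma A, Stöger D, Zhu Y. Robust Recovery of Low-Rank Matrices and Low-Tubal-Rank Tensors from Noisy Sketches. arXiv:2206.00803.
9. Iwen MA, Needell D, Perlmutter M, Rebrova E. Modewise Operators, the Tensor Restricted Isometry Property, and Low-Rank Tensor Recovery. arXiv:2109.10454.
10. Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ. Combining Geometry and Combinatorics: A Unified Approach to Sparse Signal Recovery. In: *Allerton Conference* (2008).
11. Capalbo M, Reingold O, Vadhan S, Wigderson A. Randomness Conductors and Constant-Degree Lossless Expanders. In: *STOC* (2002).
12. Ta-Shma A, Umans C, Zuckerman D. Lossless Condensers, Unbalanced Expanders, and Extractors. *Combinatorica* (2007) 27:213–40.
13. Devetak I, Winter A. Classical Data Compression with Quantum Side Information. *Phys Rev A* (2003) 68:042301.
14. Gavinsky D, Kempe J, Kerenidis I, Raz R, de Wolf R. Exponential Separations for One-Way Quantum Communication Complexity, with Applications to Cryptography. In: *STOC* (2007).
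15. De A, Portmann C, Vidick T, Renner R. Trevisan's Extractor in the Presence of Quantum Side Information. *SIAM J Comput* (2012) 41:915–40. arXiv:0912.5514.
16. Renes JM. Duality of Privacy Amplification against Quantum Adversaries and Data Compression with Quantum Side Information. *Proc R Soc A* (2011) 467:1604–23.
17. Berta M, Fawzi O, Scholz VB. Quantum-Proof Randomness Extractors via Operator Space Theory. *IEEE Trans Inf Theory* (2017) 63:2480–503.
18. Cheng K, Wu R. Matrix Samplers and Quantum-Proof Extractors: Their Correspondence and Almost-Optimal Constructions. arXiv:2610.37122.
19. Tomioka R, Suzuki T. Convex Tensor Decomposition via Structured Schatten Norm Regularization. In: *NIPS* (2013).
20. Junge M, Xu Q. Noncommutative Burkholder/Rosenthal Inequalities. *Ann Probab* (2003) 31:948–95.
21. Watrous J. *The Theory of Quantum Information*. Cambridge University Press (2018).
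22. Cover TM, Thomas JA. *Elements of Information Theory*, 2nd ed. Wiley (2006).
23. Bhatia R. *Matrix Analysis*. Springer (1997).
24. Hoory S, Linial N, Wigderson A. Expander Graphs and Their Applications. *Bull Amer Math Soc* (2006) 43:439–561.
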